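# Nearly Tight Trade-offs for Private Top-$k$ Selection from a Deterministic Index

Claude

*Autonomous unpublished manuscript*

## Abstract

Without privacy, a data system can support top-$k$ selection over $m$ items with an index of $O(k\log m)$ bits: it stores the answer. We show that differential privacy rules out such a shortcut when the index is a deterministic function of the histogram of scores. Consider an $(\varepsilon,\delta)$-private algorithm, with $\varepsilon\le1$ and $\delta\le\varepsilon/\sqrt m$, that receives any such index of $r$ bits and makes $t$ random accesses in expectation. If its error is at most $\sqrt k\,\mathrm{polylog}(m)/\varepsilon$, then
$$(r+k)(t+k)\ \ge\ mk/\mathrm{polylog}(m).$$
An index of block maxima matches this trade-off up to logarithmic factors. At this accuracy, the $\sqrt{mk}$ barrier known for sorted lists therefore holds, up to such factors, for every deterministic index. Without random access, $r+k\in\Omega(m)$ for any finite error.

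For $k=1$, we also determine the exponent of the index size, up to constant factors, when the index may use public randomness. Finally, we show that some restriction on the error is necessary: for $k=1$, constant $\varepsilon$ and quasi-polynomial error, $O(\log m)$ bits and $O(\log m)$ accesses suffice.

## 1. Introduction

In private top-$k$ selection, each client votes for any number of $m$ items. The task is to report $k$ items with nearly the most votes, without exposing the votes of any one client. The case $k=1$ is the problem solved by the exponential mechanism (McSherry & Talwar, 2007), which is a subroutine of many private algorithms.

Often the scores already reside in a data system, and privacy is added by a layer on top of it (Durfee & Rogers, 2019). The system answers requests deterministically, and the layer supplies the randomness. Wu, Ohrimenko and Wirth (2023) determined the cost of this arrangement for a system that can list the items by score (*sorted access*) and look up the score of a given item (*random access*). They gave an algorithm with $O(\sqrt{mk})$ expected accesses, and a matching lower bound.

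Their lower bound concerns one index, the sorted list. Its proof hides some items just below the prefix that the algorithm reads, and another index could simply name those items. This leaves a basic question open:

> Is $\sqrt{mk}$ the price of adding privacy to a deterministic system, or only the price of using a sorted list?

**Example 1.1.** A music service keeps a table of listener counts. Next to the table it may store a chart of the top songs, the largest count on each disk page, or a sketch designed specifically for private queries. Can a small summary of any kind let the privacy layer publish ten popular songs after a few lookups?

**Our Contributions.** We allow the index to be an *arbitrary* deterministic function of the histogram. Let $r$ be its size in bits, $t$ the expected number of random accesses, and $\alpha$ the error. Let $\varepsilon\le1$ and $\delta\le\varepsilon/\sqrt m$. Our lower bounds are as follows.

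- Every $(\varepsilon,\delta)$-private algorithm satisfies
$$(r+k)(t+k)\in\Omega\big(mk/\Lambda^2\big),\qquad \Lambda\doteq\max\{1,\ \varepsilon(\alpha+1)/\sqrt k\}.$$
This is our main result (Theorem 5.5). For the standard approximately private mechanisms, $\Lambda\in O(\log m\sqrt{\log(1/\delta)})$. The bound also holds for an index of unlimited length that is read from the front, with $r$ the expected number of bits read.
- For pure privacy and worst-case cost, $\sqrt k$ can be replaced by $k$ in the definition of $\Lambda$ (Theorem 5.8). This covers the error $O(k\log m/\varepsilon)$ of the standard purely private mechanisms.
- Without random access, $r+k\in\Omega(m)$, whatever the error (Theorem 5.4).
- For $k=1$ and error $O(\log m/\varepsilon)$, an index built with public randomness still needs $r+t\ge m^{\Omega(1)}$ (Theorem 5.9).

We complement these with three upper bounds.

- An index of block maxima attains $rt\in O(mk\log\alpha)$ with the error of the standard mechanisms (Theorem 4.1).
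- For $k=1$ and $\alpha\ge C\log m/\varepsilon$, with $C$ a large constant, a publicly randomized index matches the exponent in Theorem 5.9 up to a constant factor (Theorem 4.2).
- For $k=1$, constant $\varepsilon$ and error $2^{O(\log^2m)}$, a deterministic index achieves $r,t\in O(\log m)$ (Theorem 4.3). So the main bound must depend on the error, unlike the bound for sorted lists.

The lower bounds assume that the index is computed from the histogram and has no secret randomness. An index with secret randomness could just store a private answer.

The main proof has three steps. First, by Brouwer's theorem, for every hidden set of items there are scores at which a private algorithm spreads its output over most of the set. Repeated runs then list half of the set from a single copy of the index. This is not yet a contradiction, since the scores depend on the hidden set and might spell out its location. The second step shows that such scores occupy a large *volume*, by a fingerprinting bound on a Jacobian determinant. In the third step we guess the scores and the index, and obtain an impossibly good search procedure.

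**Organization.** Section 2 defines the model, and Section 3 collects known tools. Sections 4 and 5 give the upper and lower bounds. Section 6 reviews earlier work, and Section 7 lists open questions. Deferred proofs are in the appendices.

## 2. Model Description

There are $m\ge2$ items, and $1\le k\le m$. The histogram $h\in\mathbb N^m$ records the number of votes $h[i]$ of each item $i\in[m]$. We write $h_{(k)}$ for its $k$-th largest entry.

**Privacy Guarantee.** As in Wu et al. (2023), two histograms are *neighbors* if $\|h-h'\|_\infty\le1$. Throughout, $0<\varepsilon\le1$.

**Definition 2.1** (Dwork & Roth, 2014). A randomized map $\mathcal M$ on histograms is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(h)\in E]\le e^\varepsilon\Pr[\mathcal M(h')\in E]+\delta$ for all neighbors $h,h'$ and all events $E$. When $\delta=0$ it is $\varepsilon$-DP.

**Utility Guarantee.**

**Definition 2.2.** A set $S$ of $k$ items is *$(\alpha,k)$-accurate* if $h[i]\ge h_{(k)}-\alpha$ for all $i\in S$. A randomized map to sets of $k$ items has *error $\alpha$* if, on every histogram, its output is $(\alpha,k)$-accurate with probability at least $0.9$.

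Scores are integers, so in the lower bounds we take $\alpha\in\mathbb N$.

**Data Access.** An *index* is any function $\sigma$ from histograms to bit strings. We pad the strings with zeros. A *query algorithm* $\mathcal A$ has secret coins and two operations.

*Sequential Access* returns the next unread bit of $\sigma(h)$.

*Random Access* takes an item $i$ and returns $h[i]$.

The pair $(\sigma,\mathcal A)$ is a *scheme*. Its privacy and error are those of the map from $h$ to the output of $\mathcal A$. Computation is free, and the output may contain items that were never accessed.

*Access Cost.* A scheme has *cost $(r,t)$* if, on every histogram, it makes at most $r$ sequential accesses and at most $t$ random accesses in expectation. Two cases are of particular interest.

- The index has *size $r$* if $\sigma(h)$ always has at most $r$ bits. The algorithm can then read all of it.
- If $\sigma(h)$ lists the item–score pairs by score, we recover sorted access. Each pair takes $O(\log(mn))$ bits when there are $n$ clients.

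*Public Randomness.* A *public-coin scheme* draws a seed $\omega$ independently of $h$ and runs a scheme $(\sigma_\omega,\mathcal A_\omega)$. Privacy and the bound on the index size must hold for every $\omega$. The success probability and the number of random accesses are averaged over $\omega$.

## 3. Preliminaries

### 3.1 Private Mechanisms

**Fact 3.1.** Let $\mathcal M$ be $(\varepsilon,\delta)$-DP, and let $S\sim\mathcal M(h)$ and $S'\sim\mathcal M(h')$.

1. If $h,h'$ are neighbors and $0\le f\le G$, then $\mathbb E f(S)\le e^\varepsilon\,\mathbb E f(S')+\delta G$.
2. If $h,h'$ are neighbors and $|f|\le G$, then $\mathbb E f(S)\le\mathbb E f(S')+(e^\varepsilon-1)\,\mathbb E|f(S')|+2\delta G$.
3. If $\|h-h'\|_\infty\le\Delta$, then $\Pr[S'\in E]\ge e^{-\varepsilon\Delta}\Pr[S\in E]-\Delta\delta$.

Part 1 integrates Definition 2.1 over the level sets of $f$. Part 2 applies part 1 to the positive and negative parts of $f$. Part 3 iterates the definition.

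**Fact 3.2** (McSherry & Talwar, 2007). Suppose that each of $L$ scores $y_j$ changes by at most $\Delta$ between neighbors. Choosing $j$ with probability proportional to $\exp(\varepsilon y_j/(2\Delta))$ is $\varepsilon$-DP. With probability at least $1-\beta$, the chosen score is within $2\Delta\ln(L/\beta)/\varepsilon$ of the maximum.

The *one-shot mechanism* adds independent Gumbel noise of scale $b$ to each score and returns the positions of the $k$ largest sums. It is equivalent to $k$ rounds of the exponential mechanism (Durfee & Rogers, 2019). The composition theorems (Dwork & Roth, 2014) and a union bound give the following.

**Fact 3.3.** Let $0\le\delta\le1/2$ and $\kappa\doteq\min\{k,\sqrt{k\ln(1/\delta)}\}$, with $\kappa=k$ if $\delta=0$. For some $b\in\Theta(\kappa/\varepsilon)$, the one-shot mechanism is $(\varepsilon/2,\delta/2)$-DP for scores that change by at most $2$ between neighbors. If there are at most $m$ scores, then with probability at least $0.95$ all noise terms are within $\gamma\doteq\lceil2b\ln(40m)\rceil$ of each other.

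### 3.2 Fixed Points and Volume

**Fact 3.4** (Brouwer). Every continuous map from a closed cube to itself has a fixed point.

**Fact 3.5** (Area formula; Evans & Gariepy, 2015). If $f$ is a Lipschitz map from a cube in $\mathbb R^d$ to $\mathbb R^d$, and $E$ is a measurable subset of the cube, then $\mathrm{vol}(f(E))\le\int_E|\det Df|$.

## 4. Indexes and Algorithms

### 4.1 Block Maxima

The first index is a familiar one in databases (Moerkotte, 1998). Our two-stage use of it follows the sampling structure of Bringmann & Larsen (2013).

Fix an integer $L$ with $k\le L\le m$. Split the items into $L$ nonempty blocks of size at most $\lceil m/L\rceil$, and let $M_j$ be the largest score in block $j$.

> **Algorithm 1.**
> *Index.* For each block $j$, store $y_j\doteq\min\{0,\max\{-\gamma-1,\ M_j-h_{(k)}\}\}$.
> *Query.*
> 1. Choose $k$ blocks by the one-shot mechanism on $y$.
> 2. Read all scores in these blocks by random access.
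> 3. Choose $k$ of these items by the one-shot mechanism on their scores.

**Theorem 4.1.** For $0\le\delta\le1/2$, Algorithm 1 is $(\varepsilon,\delta)$-DP and has error $\alpha=2\gamma\in O(\kappa\log m/\varepsilon)$. Its index has size $O(L\log\alpha)$, and it always makes at most $2mk/L$ random accesses.

*Proof.* The costs are immediate. Each $y_j$ changes by at most $2$ between neighbors, so privacy follows from Fact 3.3 and composition.

With probability at least $0.9$, the noise bound of Fact 3.3 holds in both stages. We claim that the chosen blocks then contain $k$ items of score at least $h_{(k)}-\gamma$. This is clear if every block with $y_j=0$ is chosen. Otherwise each chosen block beat a block with $y_j=0$. It therefore has a stored value of at least $-\gamma$, and contains such an item. Step 3 loses at most another $\gamma$. ∎

### 4.2 An Index with Public Randomness

Public noise added to the block maxima thins out the blocks near the top. The index then needs to list only those that remain.

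**Theorem 4.2.** There is a constant $C$ such that the following holds. Let $k=1$, $2\le L\le m$ and $\alpha\ge C\ln m/\varepsilon$. There is an $\varepsilon$-DP public-coin scheme with error $\alpha$, at most $\lceil m/L\rceil$ random accesses, and index size
$$\exp\!\Big(O\Big(\frac{\ln^2L}{\varepsilon\alpha}\Big)\Big)\cdot O\big(\log(L/\varepsilon)\big).$$

The proof is in Appendix A.1.

### 4.3 A Small Index for Large Error

**Theorem 4.3.** For $k=1$, there is an $\varepsilon$-DP scheme with a deterministic index of size $O(\log(m/\varepsilon))$, at most $\lceil\log_2m\rceil$ random accesses, and error $\exp(O(\log m\cdot\log(m/\varepsilon)))$.

The proof is in Appendix A.2. A private algorithm must hesitate between items on some histograms, but a large error lets it choose which ones. Our scheme hesitates only where the low-order digits of some score happen to describe what to do next. The index points to that score. We make no claim about the time needed to build this index. The construction shows the obstacle that a lower bound has to overcome.

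## 5. Lower Bounds

We have not optimized the constants in this section.

### 5.1 Hard Histograms

Fix an $(\varepsilon,\delta)$-DP scheme with error $\alpha$ and cost $(r,t)$. Put
$$s\doteq100\lceil r\rceil+10k\le110(r+k),\qquad n\doteq2\alpha+2 .$$
If $s>m/4$ or $m<625$, then $r+k\ge m/625$, and Theorems 5.4, 5.5 and 5.8 hold trivially. We assume otherwise until Section 5.4.

Reserve $k$ items as *anchors*. From the rest, form $s$ disjoint blocks of $B\doteq\lfloor(m-k)/s\rfloor\ge m/(2s)$ items each. A *placement* $u$ selects one *hidden item* $u_j$ in each block $j$. For $z\in\{0,\dots,n\}^s$, define
$$h_{u,z}[i]\doteq\begin{cases}\alpha+1,&i\text{ is an anchor},\\ z_j,&i=u_j,\\ 0,&\text{otherwise.}\end{cases}$$

We interpolate between these histograms by random rounding. For $x\in[0,n]^s$, the random vector $Z(x)$ has independent coordinates. If $x_j=a+\theta$ with $a\in\mathbb N$ and $0\le\theta<1$, then $Z_j(x)=a+1$ with probability $\varphi(\theta)\doteq\sin^2(\pi\theta/2)$, and $Z_j(x)=a$ otherwise. Any two possible values of $Z(x)$ give neighboring histograms, and $\lfloor x\rfloor$ is a possible value.

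Fix $u$. For an output $S$, let $Y\in\{0,1\}^s$ indicate which hidden items belong to $S$. Let $F(x)\doteq\mathbb E[Y]$ when the scheme is run on $h_{u,Z(x)}$. The map $F$ is Lipschitz. Call $x$ *spread* if
$$F_j(x)\ge k/(2s)\quad\text{for at least }0.7s\text{ indices }j,$$
and let $H_u$ be the closed set of spread points.

**Lemma 5.1.** For every $u$ and every $y\in Q\doteq[\frac k{2s},\frac{3k}{4s}]^s$, there is an $x\in[0,n]^s$ such that $J\doteq\{j:0<x_j<n\}$ has size at least $0.7s$, and $F_j(x)=y_j$ for all $j\in J$. In particular, $H_u\ne\varnothing$.

Informally, we raise the scores of items that are reported too rarely and lower those of items reported too often. The point $x$ is a fixed point of this adjustment.

At a spread point, the scheme can be used to find the hidden items. Put $R\doteq\lceil400s/k\rceil\le401s/k$ and $T\doteq4R(t+k)$.

> **Procedure** $\mathrm{Collect}(w)$, for $w\in\{0,1\}^s$.
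> 1. Run $\mathcal A$ independently $R$ times, using $w$ as the index. Abandon any run that asks for more than $s$ bits.
> 2. After each completed run, make a random access to each of its $k$ output items.
> 3. Stop early if the total number of random accesses is about to exceed $T$.
>
> The procedure *succeeds* if it accesses at least $s/2$ distinct hidden items.

**Lemma 5.2.** Let $\delta\le0.04$ and $x\in H_u$. Let $h=h_{u,\lfloor x\rfloor}$, and let $w$ be the first $s$ bits of $\sigma(h)$. Then $\mathrm{Collect}(w)$ succeeds on $h$ with probability at least $1/2$. If step 3 is omitted, the outputs of the completed runs contain at least $s/2$ hidden items with probability at least $3/4$.

Without advice about $u$, success is exponentially unlikely.

**Lemma 5.3.** Fix $z\in\mathbb N^s$ and a randomized procedure that makes at most $T$ random accesses. For uniformly random $u$ and any integer $g\ge1$, the procedure accesses at least $g$ distinct hidden items of $h_{u,z}$ with probability at most $(eT/(gB))^g$. This holds for all values of $s$, $B$ and $T$, with or without anchors.

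The three lemmas are proved in Appendix B.1. Take $g=s/2$, so that $gB\ge m/4$. For every fixed $z$ and $w$,
$$\Pr_{u}\big[\mathrm{Collect}(w)\text{ succeeds on }h_{u,z}\big]\le\Big(\frac{18000\,s\,(t+k)}{mk}\Big)^{s/2}.\tag{1}$$

### 5.2 Index Only

**Theorem 5.4.** Let $\varepsilon\le1$ and $\delta\le0.04$. Suppose that an $(\varepsilon,\delta)$-DP scheme has finite error, has no random access, and reads at most $r$ bits of its index in expectation. Then $r+k\in\Omega(m)$, with an absolute implied constant.

*Proof.* The items accessed by $\mathrm{Collect}(w)$ now depend only on $w$ and the coins. By Lemmas 5.1 and 5.2, for every $u$ there is a $w$ that succeeds with probability at least $1/2$. So for independent uniform $u$ and $w$, the success probability is at least $2^{-s-1}\ge4^{-s}$. Inequality (1) with $t=0$ gives $18000s/m\ge1/16$. ∎

For example, consider a deterministic streaming algorithm that scans $h[1],\dots,h[m]$ and then draws a private answer from its final state. For $k\in o(m)$, that state needs $\Omega(m)$ bits. Without privacy, $k$ item–score pairs suffice.

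### 5.3 Index and Random Access

**Theorem 5.5.** Let $\varepsilon\le1$ and $\delta\le\varepsilon/\sqrt m$. Every $(\varepsilon,\delta)$-DP scheme with error $\alpha$ and cost $(r,t)$ satisfies
$$(r+k)(t+k)\ \ge\ c\cdot\frac{mk}{\Lambda^2},\qquad\Lambda\doteq\max\Big\{1,\frac{\varepsilon(\alpha+1)}{\sqrt k}\Big\},$$
where $c>0$ is an absolute constant.

With random access, we must guess the scores as well as the index. Guessing one particular $z$ succeeds with probability $(n+1)^{-s}$. That would lose a factor of $\alpha^2$ in the theorem, which cancels the factor $k$ when $\alpha\ge\sqrt k$. Instead we show that there are many good guesses. The reason is that privacy makes $F$ contract volume.

**Lemma 5.6.** Let $\delta\le\varepsilon/\sqrt s$. Let $J\subseteq[s]$ have size $d\ge1$, and let $x_j$ be a non-integer exactly for $j\in J$. Then the matrix $D\doteq(\partial F_i(x)/\partial x_j)_{i,j\in J}$ satisfies
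$$|\det D|\le\big(4\pi\varepsilon\sqrt k/d\big)^d .$$

By Lemma 5.1, however, the spread points have a large image under $F$. Let $\mu$ be the product distribution on $[0,n]^s$ in which each coordinate is $0$, is $n$, or is uniform on $[0,n]$, with probability $1/3$ each. It does not depend on $u$.

**Lemma 5.7.** If $\delta\le\varepsilon/\sqrt s$, then $\mu(H_u)\ge(1296\Lambda)^{-s}$ for every $u$.

Both lemmas are proved in Appendix B.2.

*Proof of Theorem 5.5.* Since $m\ge625$ and $s\le m$, the conditions on $\delta$ in Lemmas 5.2 and 5.7 hold. Independently draw a uniform placement $u$, a point $x\sim\mu$ and a uniform string $w\in\{0,1\}^s$. Run $\mathrm{Collect}(w)$ on $h_{u,\lfloor x\rfloor}$.

The point $x$ lies in $H_u$ with probability at least $(1296\Lambda)^{-s}$. Given $u$ and $x$, the string $w$ is the correct prefix of the index with probability $2^{-s}$. By Lemma 5.2, the procedure succeeds with probability at least
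$$\tfrac12\cdot2^{-s}(1296\Lambda)^{-s}\ge(5184\Lambda)^{-s}.$$
As $x$ and $w$ are independent of $u$, inequality (1) bounds the same probability from above. Raising both bounds to the power $2/s$ gives
$$\frac{18000\,s\,(t+k)}{mk}\ge\frac1{(5184\Lambda)^2}.$$
The theorem follows from $s\le110(r+k)$. ∎

For $\delta>0$, the error in Theorem 4.1 gives $\Lambda^2\in O(\log^2m\cdot\log(1/\delta))$. So Algorithm 1 is optimal along the whole trade-off, up to factors polylogarithmic in $m/(\varepsilon\delta)$. The theorem also gives $r+t+k\in\Omega(\sqrt{mk}/\Lambda)$. At this error, no deterministic index improves on the $O(\sqrt{mk})$ accesses of Wu et al. (2023) by more than such factors.

Purely private mechanisms have a larger error, and for them we can weaken the assumption on $\alpha$.

**Theorem 5.8.** Let $\varepsilon\le1$. Suppose that an $\varepsilon$-DP scheme has error $\alpha$, has an index of size $r$, and always makes at most $t$ random accesses. Then $(r+k)(t+k)\in\Omega(mk/\Lambda_0^2)$, where $\Lambda_0\doteq\max\{1,\varepsilon(\alpha+1)/k\}$.

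*Proof.* Let $\Delta\doteq\lceil k/\varepsilon\rceil$. Let $\Gamma$ be the set of vectors in $\{0,\dots,n\}^s$ whose coordinates are multiples of $\Delta$. Then $|\Gamma|\le(1+n/\Delta)^s\le(3\Lambda_0)^s$.

Fix $u$ and $x\in H_u$. Round $\lfloor x\rfloor$ down to $z\in\Gamma$, which moves each coordinate by at most $\Delta-1\le k/\varepsilon$. On $h_{u,\lfloor x\rfloor}$, the outputs of $R$ independent runs contain $s/2$ hidden items with probability at least $3/4$, by Lemma 5.2. Apply Fact 3.1(3) to each run. On $h_{u,z}$, the same event has probability at least $\frac34e^{-kR}\ge\frac12e^{-401s}$.

The cost bounds hold in the worst case. So, given the correct index of $h_{u,z}$, Collect abandons no run and does not stop early. For independent uniform $u$, $z\in\Gamma$ and $w$, it therefore succeeds with probability at least $(12e^{401}\Lambda_0)^{-s}$. Comparing with (1) completes the proof. ∎

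### 5.4 Public Randomness

A public-coin scheme may be inaccurate on some histograms for each seed, so Lemma 5.1 does not apply. We use random scores instead.

**Theorem 5.9.** There are constants $c,C>0$ such that the following holds. Let $k=1$, $\varepsilon\le1$ and $\delta\le\varepsilon/\sqrt m$. Suppose that an $(\varepsilon,\delta)$-DP public-coin scheme has error $\alpha$ and an index of size $r$, and makes at most $t$ random accesses in expectation. If $\rho\doteq m/(t+1)\ge2$, then
$$\ln(r+2)\ \ge\ \frac{c\,\ln^2\rho}{\varepsilon\alpha+\ln\rho}-C .$$

The proof is in Appendix B.3. The idea is that privacy forces the algorithm to give noticeable probability to every item that would be a likely output if its score were slightly higher. Under geometrically distributed scores there are many such items, and the index must help to find them all.

In the range of Theorem 4.2, the exponents of the two bounds agree up to a constant factor, with $L$ about $\rho$. For $\alpha\in O(\log m/\varepsilon)$, either $t+1\ge\sqrt m$ or $r\ge m^{\Omega(1)}$.

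## 6. Related Work

*Private Top-$k$ Selection.* Durfee & Rogers (2019) and Qiao et al. (2021) analyze one-shot mechanisms. The closest work to ours is Wu et al. (2023). Their lower bound is specific to the sorted list. For that index it is sharper than Theorem 5.5, as it loses no logarithmic factor and allows any nontrivial error. Mussmann et al. (2017) use lazily generated Gumbel noise for sampling in $O(\sqrt m)$ time given the top scores, and Haris et al. (2026) accelerate private query release through a sublinear-time exponential mechanism. Asi et al. (2026) study selection through interfaces that add noise themselves.

*Indexes for Read-Only Data.* An index of size $r$ with $t$ probes to the input is a systematic data structure (Gál & Miltersen, 2007). Bringmann & Larsen (2013) prove the trade-off $rt\in\Theta(m)$ for drawing one item with probability proportional to given weights. Their bound concerns a prescribed distribution, whereas a private algorithm may choose its own. Guessing the advice and then solving many instances is a known way to prove such trade-offs; see Chung et al. (2020).

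*Space and Privacy.* Dinur et al. (2023) separate private from non-private space under cryptographic assumptions. Epasto et al. (2026) do so unconditionally for user-level continual release, including for a selection problem. These bounds allow secret randomness. The latter arise from keeping track of very active users, whereas ours concern a single release and grow with the number of items. Lebeda & Tětek (2023) privatize the deterministic Misra–Gries sketch. This is consistent with Theorem 5.4, since the error of that sketch grows with the total number of votes.

*Lower Bound Techniques.* Fingerprinting (Bun et al., 2014; Dwork et al., 2015) gives the accuracy lower bounds for top-$k$ selection (Bafna & Ullman, 2017; Steinke & Ullman, 2017). The correlation estimate in Lemma 5.6 is the usual soundness step of that method, in its score-function form (Cai et al., 2023). Fixed-point arguments have been used for lower bounds on replicable learning (Chase et al., 2023; Dixon et al., 2023). To our knowledge, combining the two to bound the volume of hard inputs is new.

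## 7. Conclusions and Future Directions

At the error of the standard mechanisms, private top-$k$ selection from a deterministic index requires $(r+k)(t+k)$ to be about $mk$, and block maxima attain this up to logarithmic factors.

Three questions remain open. First, for $k=1$ and constant $\varepsilon$, we have $(r+1)(t+1)\ge m^{1-o(1)}$ at error $m^{o(1)}$, while the trade-off collapses at error $2^{O(\log^2m)}$. We do not know the exact trade-off in between. Second, Theorem 5.8 assumes worst-case cost, and may also hold in expectation. Third, our main theorem does not cover an index that depends on which client cast which vote.

## A. Proofs for Section 4

### A.1 Proof of Theorem 4.2

Use the blocks and maxima $M_j$ of Section 4.1. Put
$$b\doteq\frac{\alpha}{4\ln(40L)},\qquad A\doteq\Big\lceil\frac{8\ln(40L)}\varepsilon\Big\rceil,\qquad K\doteq\lceil40e^{A/b}\rceil .$$
The seed consists of independent $G_1,\dots,G_L\in\mathbb N$ with $\Pr[G_j\ge a]=e^{-a/b}$ for $a\in\mathbb N$. Define
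$$v_j\doteq M_j+G_j,\qquad\tau\doteq\max\{v_{(1)}-A,\ v_{(K+1)}\},\qquad y_j\doteq\max\{0,v_j-\tau\},$$
where $v_{(K+1)}=-\infty$ if $K\ge L$.

Each $y_j$ lies in $\{0,\dots,A\}$, and at most $K$ of them are nonzero. The index lists the nonzero ones in $O(K\log(LA))$ bits. Since $A/b\in O(\ln^2L/(\varepsilon\alpha))$, this is the claimed size.

The query algorithm picks a block with probability proportional to $e^{\varepsilon y_j/8}$. It reads the block, and picks an item in it with probability proportional to $e^{\varepsilon h[i]/4}$. For every seed, $y_j$ changes by at most $2$ between neighbors. By Fact 3.2, each stage is $(\varepsilon/2)$-DP.

For accuracy, each of the following events has probability at most $1/40$.

1. *Some $G_j$ is at least $\alpha/4$.* This is a union bound.
2. *More than $K$ blocks have $v_j>v_{(1)}-A$.* For every integer $a$ we have $\Pr[G_j\ge a-A]\le e^{A/b}\Pr[G_j\ge a]$. Conditioning on the other blocks gives
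$$\Pr[v_j>v_{(1)}-A]\le e^{A/b}\Pr\big[v_j>\max_{i\ne j}v_i\big].$$
The events on the right are disjoint, so the expected number of such blocks is at most $e^{A/b}$. Apply Markov's inequality.
3. *Event 2 does not occur, and the chosen block has $y_j=0$.* If event 2 does not occur, then $\tau=v_{(1)}-A$ and the top block has value $A$. So the probability is at most $Le^{-\varepsilon A/8}$.
4. *The chosen item is more than $4\ln(40m)/\varepsilon$ below its block maximum.* This is Fact 3.2.

If none occurs, the error is at most $\alpha/4+A+4\ln(40m)/\varepsilon$. This is at most $\alpha$ when $C$ is large enough. ∎

### A.2 Proof of Theorem 4.3

Let $d\doteq\lceil\log_2m\rceil$, $\theta\doteq1/\lceil200dm/\varepsilon\rceil$ and $M\doteq(1+1/\theta)^3m^4$. We first work with real score vectors. Distances between vectors are in $\ell_\infty$, and $\mathrm{TV}$ denotes total variation distance.

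An *$(\ell,\eta,a)$-gadget* for a set $V$ of items has three parts. The first is an index $\sigma$ on $\mathbb R^V$ with at most $(1+1/\theta)m^2$ values. The second is a decoder that, given an index value $w$, makes at most $a$ random accesses to $h$ and outputs an item with law $D(w,h)$. The third is a reference law $P(h)$ on $V$ for every $h$. We require:

- **(G1)** $P(h)$ is supported on items whose score is within $a$ of the maximum.
- **(G2)** $\mathrm{TV}(D(\sigma(h_1),h_2),P(h))\le\eta$ whenever $h_1$ and $h_2$ are within $\ell$ of $h$.

A single item has a trivial gadget for all parameters.

**Claim.** If $\ell\le\theta$ and two disjoint sets $V_1,V_2$ have $(\ell,\eta,a)$-gadgets, then $V=V_1\cup V_2$ has an $(\ell',\eta+5\theta,a+1)$-gadget with $\ell'\doteq\theta\ell/(32M)$.

*Proof.* **Labels.** Denote the two indexes by $\sigma_1,\sigma_2$ and the reference laws by $P_1,P_2$. Let $p(h)$ be $\frac12(1+\max_{V_1}h-\max_{V_2}h)$, clipped to $[0,1]$. This function is $1$-Lipschitz. The law
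$$\bar P(h)\doteq p(h)P_1(h)+(1-p(h))P_2(h)$$
is supported on items within $a+1$ of the maximum.

The *label* $c(h)$ consists of $\sigma_1(h)$, $\sigma_2(h)$, and $p(h)$ rounded down to a multiple of $\theta$. There are at most $M$ labels, and we identify them with distinct residues modulo $M$. Unused residues stand for an arbitrary label. To *execute* a label, choose a side with the stored probability and run its decoder with the stored index value. Let $E(c,h)$ be the resulting law. By (G2) and $\ell\le\theta$,
$$\mathrm{TV}\big(E(c(h_1),h_2),\bar P(h)\big)\le\eta+2\theta\quad\text{whenever }h_1,h_2\text{ are within }\ell\text{ of }h.\tag{2}$$

**Walls.** Let $\nu\doteq\ell/(4M)$, so that $\ell'=\theta\nu/8$. Let $W$ be the set of $g\in\mathbb R^V$ for which there are an item $i$ and a vector $g'$ within $\ell/2$ of $g$, such that $g[i]/\nu$ is an integer congruent to $c(g')$ modulo $M$. Call $i$ a *witness* for $g$.

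Consider a path that starts at some $g'$, up to the first time it is at distance $\ell/4=M\nu$ from $g'$. One coordinate has swept a closed interval of length $M\nu$, so the path has met $W$. Hence $W$ is nonempty, and every path component of its complement has diameter at most $\ell/4$.

In each component fix a point, and an item with the largest score at that point. Let $i(h)$ be this item for all $h$ in the component. For $h\in W$, let $i(h)$ be an item with the largest score. In both cases the score of $i(h)$ under $h$ is within $\ell/2\le1$ of the maximum.

**The gadget.** Put $\lambda(h)\doteq\max\{0,1-8\,\mathrm{dist}(h,W)/\nu\}$. The law $P(h)$ draws from $\bar P(h)$ with probability $\lambda(h)$, and is $i(h)$ otherwise. This satisfies (G1).

The index $\sigma(h)$ is a triple $(\tilde\lambda,i(h),i')$. Here $\tilde\lambda$ is $\lambda(h)$ rounded down to a multiple of $\theta$. If $\lambda(h)>0$, then $i'$ is a witness for some $g\in W$ within $\nu/8$ of $h$; otherwise it is arbitrary.

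With probability $1-\tilde\lambda$, the decoder outputs the stored item $i(h)$. Otherwise it reads the score of $i'$, divides by $\nu$, rounds to the nearest integer, and executes the label with that residue. It makes at most $a+1$ random accesses.

**Verifying (G2).** Let $h_1,h_2$ be within $\ell'$ of $h$, and let $\sigma(h_1)=(\tilde\lambda,i(h_1),i')$. We change $D(\sigma(h_1),h_2)$ into $P(h)$ in three steps.

1. Suppose $\tilde\lambda>0$, and let $g,g'$ be the vectors associated with the witness $i'$. Then $\|h_2-g\|_\infty\le\nu/8+2\ell'<\nu/2$, so the decoder obtains the label $c(g')$. Also $\|g'-h\|_\infty\le\ell/2+\nu/8+\ell'\le\ell$. By (2), replacing the execution with a draw from $\bar P(h)$ costs at most $\eta+2\theta$. If $\tilde\lambda=0$, it costs nothing.
2. Replacing $\tilde\lambda$ by $\lambda(h)$ costs at most $\theta+8\ell'/\nu=2\theta$.
3. If $\mathrm{dist}(h,W)>\ell'$, then $i(h_1)=i(h)$. Otherwise $1-\lambda(h)\le\theta$. So replacing $i(h_1)$ by $i(h)$ costs at most $\theta$.

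The total is at most $\eta+5\theta$, which proves the claim. ∎

Apply the claim along a binary tree of depth $d$, starting from $(\theta,0,0)$-gadgets. This gives an $(\ell,5\theta d,d)$-gadget for $[m]$, with $\ell=\theta(\theta/(32M))^d$.

On an integer histogram $h$, the final scheme outputs a uniform item with probability $1/20$. Otherwise it runs the gadget on the scaled vector $\ell h$.

If $h,h'$ are neighbors, then by (G2) the two output laws of the gadget are both within $5\theta d$ of $P(\ell h)$. The probability of each item thus changes by at most $10\theta d\le\varepsilon/(20m)$. It is always at least $1/(20m)$, so the scheme is $\varepsilon$-DP.

By (G1) and (G2), the output is within $d/\ell$ of the maximum except with probability $1/20+5\theta d\le0.1$. Finally, $d/\ell=\exp(O(\log m\cdot\log(m/\varepsilon)))$. ∎

## B. Proofs for Section 5

### B.1 Proofs for Section 5.1

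*Proof of Lemma 5.1.* Consider the map that sends $x$ to $x+y-F(x)$, with each coordinate clipped to $[0,n]$. By Fact 3.4 it has a fixed point $x$. Let $J_0$ and $J_n$ be the sets of coordinates of $x$ that equal $0$ and $n$. The fixed-point condition says that
$$F_j(x)=y_j\ \ (j\in J),\qquad F_j(x)\ge y_j\ \ (j\in J_0),\qquad F_j(x)\le y_j\ \ (j\in J_n).$$

There are $k$ anchors of score $\alpha+1$, so an accurate output contains no item of score $0$. Hence $\sum_{j\in J_0}F_j(x)\le0.1k$. Each term is at least $k/(2s)$, so $|J_0|\le0.2s$. Moreover,
$$\sum_jF_j(x)\le0.1k+\sum_jy_j\le0.85k .$$

Suppose that $|J_n|\ge k$. Then an accurate output contains only items of score at least $n-\alpha=\alpha+2$, and all such items are hidden. This gives $\sum_jF_j(x)\ge0.9k$, a contradiction. So $|J_n|<k\le0.1s$, and $|J|\ge0.7s$. ∎

*Proof of Lemma 5.2.* First omit step 3. Let $I\subseteq[s]$ have size less than $s/2$, and let $f\doteq\sum_{j\notin I}Y_j\in[0,k]$. Since $x$ is spread,
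$$\sum_{j\notin I}F_j(x)\ge0.2s\cdot\frac k{2s}=0.1k .$$
So $\mathbb Ef\ge0.1k$ on $h_{u,z}$ for some possible value $z$ of $Z(x)$. That histogram is a neighbor of $h$. By Fact 3.1(1), on $h$ we have $\mathbb Ef\ge e^{-1}(0.1-0.04)k\ge0.02k$.

A run is abandoned with probability at most $r/s\le0.01$, by Markov's inequality. Therefore, whenever the completed runs so far have output fewer than $s/2$ hidden items, the next run adds at least $0.01k$ new ones in conditional expectation.

Let $p$ be the probability that the count is still below $s/2$ after $R$ runs. The expected final count is at least $0.01kRp\ge4sp$. It is also at most $s$, so $p\le1/4$.

Each run is an initial part of a genuine run on $h$. So the expected total number of random accesses is at most $R(t+k)=T/4$, and the total exceeds $T$ with probability at most $1/4$. With step 3 restored, the procedure succeeds with probability at least $1/2$. ∎

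*Proof of Lemma 5.3.* Fix the coins. For a placement on which at least $g$ hidden items are accessed, record the $g$ times at which the first $g$ distinct ones are first accessed.

Given these times and $z$, we can replay the procedure up to the last of them without knowing $u$. An access to block $j$ at a recorded time returns $z_j$ and identifies $u_j$. Every other access is to an anchor, to a hidden item already identified, or to a non-hidden item of score $0$.

So the recorded times determine the hidden items of $g$ blocks. At most $\binom{\lfloor T\rfloor}gB^{s-g}$ of the $B^s$ placements qualify, and $\binom{\lfloor T\rfloor}g\le(eT/g)^g$. ∎

### B.2 Proofs for Section 5.3

*Proof of Lemma 5.6.* For $j\in J$ and a possible value $z$ of $Z\doteq Z(x)$, define
$$\psi_j(z)\doteq\frac{\partial}{\partial x_j}\ln\Pr[Z_j(x)=z_j].$$
Evaluate $\varphi$ and $\varphi'$ at the fractional part of $x_j$. Then $\psi_j(Z)$ equals $\varphi'/\varphi$ with probability $\varphi$, and $-\varphi'/(1-\varphi)$ otherwise. So the $\psi_j(Z)$ are independent, with mean $0$ and variance
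$$\frac{(\varphi')^2}{\varphi(1-\varphi)}=\pi^2 .$$

Differentiating the finite sum that defines $F$ gives $D=\mathbb E[Y_J\,\psi(Z)^{\mathsf T}]$. Let $\|D\|_*$ be the sum of the singular values of $D$. By the singular value decomposition, there is an orthogonal matrix $O$ with
$$\|D\|_*=\mathrm{tr}(O^{\mathsf T}D)=\mathbb E\langle Y_J,O\psi(Z)\rangle .$$

Let $Y'$ be the indicator vector from a run on $h_{u,\lfloor x\rfloor}$, independent of $Z$. Both $Y$ and $Y'$ have Euclidean norm at most $\sqrt k$. For each possible $z$, the histograms $h_{u,z}$ and $h_{u,\lfloor x\rfloor}$ are neighbors. Apply Fact 3.1(2) to the function $Y\mapsto\langle Y_J,O\psi(z)\rangle$, with $G=\sqrt k\|\psi(z)\|_2$, and average over $z$. This gives
$$\|D\|_*\le\mathbb E\langle Y'_J,O\psi(Z)\rangle+(e^\varepsilon-1)\,\mathbb E\big|\langle Y'_J,O\psi(Z)\rangle\big|+2\delta\sqrt k\;\mathbb E\|\psi(Z)\|_2 .$$

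Given $Y'$, the inner product has mean $0$ and variance $\pi^2\|Y'_J\|_2^2\le\pi^2k$. Also $\mathbb E\|\psi(Z)\|_2\le\pi\sqrt s$. Hence
$$\|D\|_*\le\pi\sqrt k\,\big(e^\varepsilon-1+2\delta\sqrt s\big)\le4\pi\varepsilon\sqrt k .$$
Finally, $|\det D|$ is the product of the singular values. By the inequality of arithmetic and geometric means, it is at most $(\|D\|_*/d)^d$. ∎

*Proof of Lemma 5.7.* The cube $[0,n]^s$ is a disjoint union of $3^s$ relatively open faces. In a face, each coordinate is fixed at $0$, is fixed at $n$, or is free in $(0,n)$. The distribution $\mu$ picks a uniform face and then a uniform point of it.

For a face $\Phi$ whose set $J$ of free coordinates has size at least $0.7s$, let
$$E_\Phi\doteq\big\{x\in\Phi:\ F_J(x)\in[\tfrac k{2s},\tfrac{3k}{4s}]^J\big\}\subseteq H_u .$$
Both $E_\Phi$ and its image $F_J(E_\Phi)$ are countable unions of compact sets, so they are measurable.

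By Lemma 5.1, the sets $\{y\in Q:y_J\in F_J(E_\Phi)\}$ cover $Q$. One of them has at least a $3^{-s}$ fraction of its volume. For that face, with $d\doteq|J|$,
$$\mathrm{vol}_d\big(F_J(E_\Phi)\big)\ge3^{-s}\Big(\frac k{4s}\Big)^d .$$

Lemma 5.6 applies at almost every point of $\Phi$. By Fact 3.5, and since $d\ge0.7s$ and $n=2(\alpha+1)$,
$$\frac{\mathrm{vol}_d(E_\Phi)}{n^d}\ge3^{-s}\Big(\frac k{4s}\cdot\frac d{4\pi\varepsilon\sqrt k\,n}\Big)^d\ge3^{-s}\Big(\frac{\sqrt k}{144\,\varepsilon(\alpha+1)}\Big)^d\ge3^{-s}(144\Lambda)^{-s}.$$
The face has probability $3^{-s}$ under $\mu$. Thus $\mu(H_u)\ge(1296\Lambda)^{-s}$. ∎

### B.3 Proof of Theorem 5.9

Let $s\doteq\lfloor\rho^{1/5}\rfloor$. The right side of the claimed bound is at most $c\ln\rho-C$. By choosing $C$ large, we may therefore assume $s\ge1000$.

Use the histograms $h_{u,z}$ with no anchors and $s$ blocks of size $B\doteq\lfloor m/s\rfloor$. Put $\Delta\doteq\lfloor\ln s/\varepsilon\rfloor$, and define $q\in(0,1)$ by $q^{\alpha+\Delta}=3/s$. Independently draw the seed $\omega$, a uniform placement $u$, and scores $z_1,\dots,z_s$ with $\Pr[z_j=a]=(1-q)q^a$ for $a\in\mathbb N$. Let $P_j(z)$ be the probability of outputting $u_j$, given $\omega$, $u$ and $z$.

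Run the query algorithm $4s^2$ times with the same seed and fresh secret coins, and make a random access to each output. Let $N$ be the number of distinct hidden items accessed. We bound $\mathbb EN$ from both sides.

*Lower bound.* With probability at least $1-e^{-3}>0.95$, some $z_j$ is at least $\alpha+\Delta$. An accurate output is then a hidden item of score at least $\Delta$. So $\mathbb E\sum_{j:z_j\ge\Delta}P_j(z)\ge0.85$. Terms smaller than $1/(2s)$ contribute at most $1/2$, and hence
$$\sum_j\Pr\big[z_j\ge\Delta\text{ and }P_j(z)\ge1/(2s)\big]\ge0.35 .$$

Suppose that the $j$-th event holds, and let $z'$ be $z$ with $z_j$ lowered by $\Delta$. By Fact 3.1(3), $m\ge s^5$ and $s\ge1000$,
$$P_j(z')\ge\frac1{2s^2}-\frac{\ln s}{\sqrt m}\ge\frac1{4s^2}.$$
For fixed $j$ the map $z\mapsto z'$ is injective, and $z'$ is $q^{-\Delta}$ times as likely as $z$. Therefore
$$\sum_j\Pr\big[P_j(z)\ge1/(4s^2)\big]\ge0.35\,q^{-\Delta}.$$
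Each item counted here is output in some run with probability at least $1-1/e$. So $\mathbb EN\ge0.2\,q^{-\Delta}$.

*Upper bound.* The total number of random accesses exceeds $T\doteq4s^3(t+1)$ with probability at most $1/s$. Since $N\le s$, this event contributes at most $1$ to $\mathbb EN$.

Now fix $\omega$, $z$ and a string $w\in\{0,1\}^r$. Perform the same runs with index $w$, stopping before the number of accesses exceeds $T$. We have $eT/B\le8es^4/\rho\le1/2$. By Lemma 5.3, at least $g$ hidden items are accessed with probability at most $2^{-g}$. A union bound over $w$ covers the true index, so
$$\mathbb EN\le1+\sum_{g\ge1}\min\{1,2^{r-g}\}\le r+2 .$$

Together, the two bounds give $r+2\ge0.2\,(s/3)^{\Delta/(\alpha+\Delta)}$. Since $\Delta\ge\ln s/(2\varepsilon)$, the exponent is at least $\ln s/(2\varepsilon\alpha+\ln s)$. Taking logarithms and using $\ln(s/3)\in\Theta(\ln\rho)$ proves the theorem. ∎
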